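# Testing for Information in Finite Decision Problems: Explicit Inequalities and How Many Are Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** An analyst knows a decision problem with $n$ states and $m$ actions, and asks whether some information structure reconciles a prior with an observed distribution of actions. Closed-form systems of inequalities answering this question are known for $n\le3$ and for special utility functions. We give two systems, built from determinants of payoff differences, that are valid for every finite decision problem. We then determine how many linear inequalities are needed in the worst case. The number is of order $m^{(n-2)\lfloor n/2\rfloor}$ for fixed $n\ge3$, and of order $n^{m(m+1)/2-2}$ for fixed $m\ge2$. We also determine its logarithm, up to absolute constant factors, for all $n\ge3$ and $m\ge2$. The shorter of our two systems meets each of these bounds.

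## 1 Introduction

Bayes correlated equilibrium (BCE) describes the behavior that is compatible with some information structure (Bergemann and Morris, 2016). Its conditions concern the joint distribution of states and actions. An analyst who has only the two marginals needs the restrictions that remain once the joint distribution is eliminated. These play the role that the inequalities of Border (1991) play for auctions. Marginals that satisfy them are called *BCE-consistent*.

Theorem 1 of Doval and Eilat (2023) states that, for one agent, it suffices to check one inequality per state and one per ordered pair of actions. These inequalities are necessary, but with four states they need not be sufficient (Example 1 below). Doval, Eilat, Liu, and Zhou (2025) identify the obstacle. They obtain closed forms for at most three states and for utilities with affine or two-step differences. For general problems their characterization is implicit: it uses the rays of a common refinement of normal fans. This leaves two questions. What are the inequalities in general, and how many are needed?

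In this paper, we address both for finite single-agent problems. Theorem 1 gives two explicit systems. In the first, the analyst ranks the actions and considers only upward deviations. In the second, she combines directions along which the agent stays indifferent among optimal actions.

Theorem 2, our main result, determines the worst-case size of the smallest possible system and shows that Theorem 1 achieves it, in the sense stated in the abstract. For instance, four states call for order $m^4$ inequalities, and three actions call for order $n^4$. When $n=m$, the logarithm of the number is of order $n^2$. Hence no polynomially long list can repair the original theorem.

Section 4 finds the exact exponent, for a fixed number of states, in two structured settings: monotone and concave problems, and tests of whether several agents act on public information.

**Related literature.** The closest papers are Doval and Eilat (2023) and Doval et al. (2025). We take from them the formulation by support functions, which builds on Strassen (1965). Observation 1 is a version of Theorem 1 in the latter paper. Rehbeck (2023) and de Oliveira and Lamba (2025) characterize rationalizable choice frequencies by the absence of a profitable deviation. Our first system rests on the same duality, but needs only finitely many deviations, all acyclic. Vohra, Toikka, and Vohra (2023) study reduced forms when only the posterior mean matters. Luo, Ponomarev, and Wang (2025) find smallest systems of inequalities for models with set-valued predictions.

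Our second system applies the classical fact that edges of the summands span the facets of a Minkowski sum (Gritzmann and Sturmfels, 1993). Fukuda and Weibel (2007), Fogel, Halperin, and Weibel (2009), and Adiprasito and Sanyal (2016) bound the face numbers of such sums when the summands are unrestricted. Here the summands must be the best-response regions of one decision problem.

Our lower bounds borrow two devices. One is flattening summands into different coordinate planes, as in Fukuda and Weibel (2007). The other is the existence of polytopes with large planar projections (Amenta and Ziegler, 1999).

## 2 Model

**Decision problem:** There are finite sets $\Theta$ of states and $A$ of actions, with $|\Theta|=n\ge2$ and $|A|=m\ge2$. Action $a$ has payoff vector $u_a\in\mathbb R^\Theta$, and $d_{b,a}=u_b-u_a$ is the gain from replacing $a$ by $b$. Action $a$ is optimal on
$$\Delta^*(a)=\{\mu\in\Delta(\Theta): d_{b,a}\cdot\mu\le0\text{ for all }b\in A\}.$$
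We assume these sets are nonempty. This loses nothing: an action that is never optimal must have probability zero, and deleting it changes no other set.

**BCE-consistency:** An outcome $\pi\in\Delta(A\times\Theta)$ is *obedient* if
$$\sum_\theta\pi(a,\theta)\,d_{b,a}(\theta)\le0\quad\text{for all }a,b\in A.\tag{O}$$

**Definition 1.** A pair $(\mu_0,\nu_0)\in\Delta(\Theta)\times\Delta(A)$ is *BCE-consistent* if it is the pair of marginals of an obedient outcome.

**Tests:** For a direction $c\in\mathbb R^\Theta$, let $h_a(c)$ be the maximum of $c\cdot\mu$ on $\Delta^*(a)$, and let $F_a(c)$ be the set of maximizers. Every BCE-consistent pair satisfies
$$c\cdot\mu_0\le\sum_a\nu_0(a)h_a(c).\tag{1}$$
The directions $c$ and $\alpha c+\beta\mathbf 1$, with $\alpha>0$, give the same test, and we call them *equivalent*. Define
$$L(c)=\operatorname{span}\{\mu-\mu':\mu,\mu'\in F_a(c),\ a\in A\}.$$
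This space is orthogonal to $\mathbf 1$ and $c$, so its dimension is at most $n-2$ when $c$ is not constant.

**Definition 2.** A direction $c$ is *essential* if $\dim L(c)=n-2$ and $h_a(c)<\max_\theta c(\theta)$ for some $a$. The number of essential directions, up to equivalence, is $t(u)$.

**Observation 1** (cf. Doval et al., 2025, Theorem 1). *A pair is BCE-consistent if and only if (1) holds for every essential $c$. Moreover, fix $\nu_0$ with full support. Any finite system of linear inequalities that describes, within $\Delta(\Theta)$, the priors consistent with $\nu_0$ uses every essential direction, up to equivalence.*

Thus $t(u)$ is the size of the smallest linear description of BCE-consistency in terms of the marginals. All proofs are in Appendix A.

## 3 Single-agent case

We construct two families of tests from the payoffs. Throughout,
$$K=\frac{m(m+1)}2-2.$$

**Ranked deviations.** Fix a linear order $\succ$ on $A$. A *scheme* $x=(q,\lambda)$ consists of scores $q_a$, with the top action's score equal to zero, and weights $\lambda_{ab}$ for $b\succ a$. Schemes form a vector space of dimension $K+1$. Put
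$$\varphi_a(\theta|x)=q_a+\sum_{b\succ a}\lambda_{ab}\,d_{b,a}(\theta),\qquad c_x(\theta)=\min_a\varphi_a(\theta|x).$$
A scheme is *admissible* if it satisfies $K+1$ sign restrictions: all $\lambda_{ab}\ge0$, and $q_b\ge q_a$ whenever $b$ is immediately above $a$.

A nonzero admissible scheme is *basic* if it satisfies $K$ linearly independent equations, each of which is either

- a sign restriction holding with equality, or
- a tie $\varphi_a(\theta|x)=\varphi_b(\theta|x)$ between two actions that attain $c_x(\theta)$.

By Cramer's rule, a basic scheme is, up to scale, the vector of signed maximal minors of a $K\times(K+1)$ matrix. The entries of that matrix are $0$, $\pm1$, and payoff differences.

**Swaps.** Take $b_0\in B\subseteq A$ and $S\subseteq\Theta$ with $|S|=|B|+1$. Consider the equations
$$\mathbf 1\cdot z=0,\qquad d_{b,b_0}\cdot z=0\quad(b\in B\setminus\{b_0\})\tag{2}$$
in $z\in\mathbb R^S$. Suppose they are independent, and that at least two beliefs supported in $S$ make every action in $B$ optimal. We then call the nonzero solution, extended by zero outside $S$, a *swap*. It is unique up to scale and is again a vector of minors. The *cross product* of swaps $z_1,\dots,z_{n-2}$ is the direction
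$$c(\theta)=\det(\mathbf 1,z_1,\dots,z_{n-2},e_\theta),$$
where $e_\theta$ is the unit vector of state $\theta$.

**Theorem 1** (BCE-consistency). *For every finite decision problem, the following are equivalent:*

*(i) The pair $(\mu_0,\nu_0)$ is BCE-consistent.*

*(ii) For every linear order on $A$ and every basic scheme $(q,\lambda)$,*
$$\sum_\theta\mu_0(\theta)\min_a\Big[q_a+\sum_{b\succ a}\lambda_{ab}\,d_{b,a}(\theta)\Big]\le\sum_a\nu_0(a)q_a.\tag{3}$$

*(iii) Inequality (1) holds for $c$ and $-c$ whenever $c$ is the cross product of $n-2$ linearly independent swaps.*

To read (3), imagine a designer who pays $q_a$ when the agent chooses $a$. The left side is a lower bound on his expected payment under any information structure, and the right side is the observed payment. He does not mind deviations toward cheaper actions, so only upward deviations need weights. This halves the number of multipliers, and the halving is what produces the correct exponent in Theorem 2.

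**Example 1.** Let $A=\{a,b\}$, $u_a=0$, and $u_b=(-2,-1,1,2)$. Let $\mu_0=(1,1,17,1)/20$ and $\nu_0=(1/2,1/2)$. The conditions of Doval and Eilat (2023) are (1) for the directions $-e_\theta$ and $\pm d_{b,a}$. The former hold because each action is optimal at two degenerate beliefs. The latter read $-1\le4/5\le1$.

Now take $b\succ a$, $q_a=-1$, and $\lambda_{ab}=1$. This scheme is basic, because of a tie in the third state, and $c_x=(-3,-2,0,0)$. Inequality (3) would require $-1/4\le-1/2$. So the pair is not BCE-consistent.

### 3.1 The number of inequalities

The systems in Theorem 1 can contain redundant inequalities. We now show that, in the worst case, no system is substantially shorter than both.

Let $T(n,m)$ be the largest $t(u)$ over problems with at most $n$ states and at most $m$ actions. We write $f\asymp g$ if $f/g$ is bounded above and below by positive constants. Inequalities are counted up to positive multiples.

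**Theorem 2** (Size of the smallest system).

*(a) For fixed $n\ge3$, as $m\to\infty$,*
$$T(n,m)\asymp m^{(n-2)\lfloor n/2\rfloor}.$$

*(b) For fixed $m\ge2$, as $n\to\infty$,*
$$T(n,m)\asymp n^{m(m+1)/2-2}.$$

*(c) Let $\kappa=\min\{n,m\}$ and $\ell=\max\{n,m\}$. For all $n\ge3$ and $m\ge2$, with absolute constants,*
$$\log T(n,m)\asymp\kappa^2\log(2\ell/\kappa).$$

*The upper bounds hold for the size of system (iii) in (a), of system (ii) in (b), and of the shorter of the two in (c).*

The exponents count independent choices. With few states there can be order $m^{\lfloor n/2\rfloor}$ swaps, and a test selects $n-2$ of them. With few actions a scheme has $K$ degrees of freedom, and a test selects up to $K$ states at which ties occur. Most of the proof consists of constructing problems in which enough of these selections give distinct essential directions.

**Remark 1.** Theorem 2 concerns inequalities in the marginals alone. By Observation 1, its lower bounds persist when any full-support $\nu_0$ is fixed in advance. A single given pair can still be checked by solving a linear program in $\pi$.

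## 4 Applications

Section 4.1 asks whether standard shape restrictions keep the system short. Section 4.2 turns to several agents.

### 4.1 Monotone and concave problems

Order the states and the actions $a_1,\dots,a_m$, and let $\delta_j=d_{a_{j+1},a_j}$. Call the problem *monotone and concave* if $\delta_j(\theta)$ is strictly increasing in $\theta$ and strictly decreasing in $j$. An example has real states $\theta_1<\dots<\theta_n$ and
$$\delta_j(\theta)=\theta-\tau_j,\qquad\theta_1<\tau_1<\dots<\tau_{m-1}<\theta_n.\tag{4}$$
These are affine differences, a case that Doval et al. (2025) solve in closed form.

**Proposition 1.** *Let $n\ge3$ and $m\ge n-1$. Every monotone and concave problem has $t(u)\le2(mn^3)^{n-2}$. Arbitrarily close to any problem of the form (4), there is a monotone and concave problem with*
$$t(u)\ge\Big\lfloor\frac{m-1}{n-2}\Big\rfloor^{n-2}.$$

For fixed $n$, the worst case in this class is therefore of order $m^{n-2}$. With $m=2n-3$, an arbitrarily small departure from (4) can require $2^{n-2}$ inequalities.

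### 4.2 Testing for public information

Suppose there are $N$ players, and each player's payoff depends only on her own action and the state. A distribution of action profiles can be generated by public signals exactly when it is BCE-consistent for an auxiliary agent who chooses the profile and receives the sum of the payoffs (Doval and Eilat, 2023, Corollary 1). The reason is that a profile is optimal for this agent exactly when each component is optimal for its player.

Profiles that are never optimal must have probability zero. Theorem 1 supplies the remaining restrictions.

**Proposition 2.** *Fix $n\ge3$ and $m\ge2$. Over such games with $n$ states, $N$ players, and at most $m$ actions per player, the largest number of essential directions of the auxiliary problem is of order $N^{(n-2)^2}$ as $N\to\infty$.*

For a fixed state space, the number of tests is thus polynomial in the number of players.

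## A Omitted proofs

### A.1 Proofs of Observation 1 and Theorem 1

*Proof of Observation 1.* Let $\nu_0$ have full support. Conditioning on the action shows that the consistent priors form the polytope $M=\sum_a\nu_0(a)\Delta^*(a)$. It has dimension $n-1$, because the sets $\Delta^*(a)$ cover the simplex. Its face in direction $c$ is $\sum_a\nu_0(a)F_a(c)$, which has dimension $\dim L(c)$.

So $M$ is described by (1) for the nonconstant $c$ with $\dim L(c)=n-2$. If $h_a(c)=\max c$ for all $a$, every prior passes the test. Hence the essential tests suffice.

If $\nu_0$ lacks full support and the pair passes the essential tests, mix it with a consistent pair whose action marginal has full support. The mixtures pass the tests, so they are consistent. The set of consistent pairs is closed, so the original pair is consistent.

For the second claim, let $c$ be essential and let $\mu$ lie in the relative interior of its facet. Every nonconstant direction maximized over $M$ at $\mu$ is equivalent to $c$. If $\mu(\theta)=0$, then $c$ is equivalent to $-e_\theta$ and $h_a(-e_\theta)=0$ for all $a$, contradicting Definition 2. So $\mu$ has full support. In a valid system that omits $c$, all nonconstant inequalities are strict at $\mu$. That system accepts all priors near $\mu$, including some outside $M$. ∎

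**Lemma 1.** *The swaps are exactly the directions of the edges of the polytopes $\Delta^*(a)$.*

*Proof.* Given a swap, the beliefs supported in $S$ at which all of $B$ is optimal form a face of $\Delta^*(b_0)$. This face has two distinct points and lies on a line parallel to the swap.

Conversely, take a relative interior point of an edge of $\Delta^*(b_0)$, with support $S$ and set of optimal actions $B'$. The direction of the edge spans the solution space of (2) for $B'$. A maximal independent subsystem containing $\mathbf 1\cdot z=0$ has $|S|-1$ equations, and gives the required $B$. ∎

*Proof of Theorem 1.* **(i) ⇔ (iii).** Necessity is (1). For sufficiency, let $c$ be essential and normalize $\mathbf 1\cdot c=0$. The space $L(c)$ is spanned by edge directions of the faces $F_a(c)$. By Lemma 1 it has a basis of $n-2$ swaps, and $c$ is a nonzero multiple of their cross product. Observation 1 now applies.

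**(i) ⇒ (ii).** If $\pi$ is obedient with the given marginals and $\lambda\ge0$, then
$$c_x\cdot\mu_0\le\sum_{a,\theta}\pi(a,\theta)\varphi_a(\theta|x)\le q\cdot\nu_0.$$

**(ii) ⇒ (i).** We first extend (3) to all admissible schemes. Fix an order and a map $s:\Theta\to A$. The admissible schemes with $\varphi_{s(\theta)}(\theta|x)\le\varphi_a(\theta|x)$ for all $a,\theta$ form a pointed polyhedral cone in $\mathbb R^{K+1}$. Both sides of (3) are linear on this cone. Each extreme ray satisfies $K$ independent constraints with equality, so it is basic. Thus (3) holds on each cone, and the cones cover the admissible schemes.

Let $V$ be the set of action marginals of obedient outcomes with state marginal $\mu_0$. It is a nonempty polytope. Suppose $\nu_0\notin V$, and choose $q$ with $q\cdot\nu_0<\min_{\nu\in V}q\cdot\nu$. Normalize $\max q=0$. Order the actions so that higher scores rank higher, breaking ties arbitrarily.

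Consider the program that minimizes $\sum_{a,\theta}\pi(a,\theta)q_a$ over outcomes with state marginal $\mu_0$, imposing (O) only for $b\succ a$. Let $\pi$ be feasible. For each $a$ with positive probability, let $r(a)$ be the lowest-ranked best response to $\pi(\cdot|a)$. We cannot have $r(a)\succ a$, since the imposed constraint would then make $a$ a best response too. Replacing every recommendation $a$ by $r(a)$ therefore yields an obedient outcome with no larger objective. So the value of the program is at least $\min_{\nu\in V}q\cdot\nu$.

By linear programming duality, that value equals $c_{(q,\lambda)}\cdot\mu_0$ for some $\lambda\ge0$. This admissible scheme violates (3), a contradiction. ∎

### A.2 Upper bounds in Theorem 2

**Part (a).** Fix $\bar v$ above all payoffs. The polytope
$$\{(\mu,v):\mu\in\Delta(\Theta),\ u_a\cdot\mu\le v\le\bar v\text{ for all }a\}$$
has dimension $n$ and at most $n+m+1$ facets. Each $\Delta^*(a)$ is the bijective projection of one of its faces. By the Upper Bound Theorem (McMullen, 1970), for fixed $n$ an $n$-polytope with at most $p$ facets has $O(p^{\lfloor n/2\rfloor})$ faces. Lemma 1 then gives $O(m^{\lfloor n/2\rfloor})$ swaps, and each test in (iii) is determined by $n-2$ swaps and a sign.

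**Part (b).** A basic scheme is determined, up to scale, by an order and $K$ equations out of $K+1+n\binom m2$. For fixed $m$ this gives $O(n^K)$ schemes.

**Part (c).** We use the bound $\sum_{j\le s}\binom pj\le(ep/s)^s$ for $1\le s\le p$.

Suppose $m\ge n$. A swap is determined by $B$ and $\Theta\setminus S$, which together have $n-1$ elements. So there are at most $(2em/n)^n$ swaps, and at most $2(2em/n)^{n^2}$ tests in (iii).

Suppose $n\ge m$. For a basic scheme, record the order, the sign equations used, and the set $P$ of pairs $(a,\theta)$ appearing in the ties used. Then $|P|\le2K\le2m^2$. All pairs in $P$ that share a state are tied, so these data determine the scheme up to scale. Bounding $\binom{mn}j$ by $\binom{2mn}j$ gives at most $m!\,2^{K+1}(en/m)^{2m^2}$ schemes.

In both cases the logarithm is $O(\kappa^2\log(2\ell/\kappa))$. This expression increases in $\kappa$ and in $\ell$ on $\kappa\le\ell$, and the exponents in (a) and (b) are increasing. So all three bounds also cover problems with fewer states or actions. ∎

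### A.3 Lower bound in Theorem 2(b)

We show that $T(2m^2+KJ,m)\ge J^K$ for every $J\ge1$.

Order the actions $1\succ\dots\succ m$. We specify a state by its payoff vector $w\in\mathbb R^m$, so that
$$\varphi_a(w|x)=q_a+\sum_{b<a}\lambda_{ab}(w_b-w_a).$$
These affine functions determine $x$, even when restricted to $\{w_1=0\}$. Let $x^*$ have $q_a=1-a$ and all weights equal to one.

**Step 1: Anchors.** Define $w^a$ by $w^a_b=0$ for $b\le a$ and $w^a_b=-m$ for $b>a$. Then $\varphi_b(w^a|x^*)$ equals $1-b$ for $b\le a$ and is positive for $b>a$. So $a$ is the unique minimizer at $w^a$. For small $\eta>0$ the same holds at the $2m$ points $w^a\pm\eta e_b$, which we call the *anchors* of $a$.

**Step 2: Independent ties.** Let $W_{ab}$ be the set of $w$ at which exactly $a$ and $b$ attain the minimum under $x^*$. Each $w\in W_{ab}$ gives a linear equation $\varphi_a(w|x)=\varphi_b(w|x)$ in $x$. We claim that only multiples of $x^*$ solve all these equations.

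Work on $\{w_1=0\}$ and put $z_a=\varphi_a(w|x^*)$. Then $z_1=0$. The functions $z_2,\dots,z_m$ are affine coordinates, since their dependence on $w$ is triangular with nonzero diagonal. In these coordinates $W_{ab}$ is a nonempty relatively open subset of the hyperplane $z_a=z_b$. Any common solution $x$ therefore satisfies
$$\varphi_a(\cdot|x)-\varphi_b(\cdot|x)=\gamma_{ab}(z_a-z_b)$$
for some constants $\gamma_{ab}$. Taking $b=1$ gives $\varphi_a(\cdot|x)=\gamma_{a1}z_a$. For distinct $a,b\ge2$, comparing coefficients gives $\gamma_{a1}=\gamma_{ab}=\gamma_{b1}$. This proves the claim.

We can thus choose $v^i\in W_{a_ib_i}$, $i=1,\dots,K$, whose equations are independent. Choose also vectors $y^i$ along which $\varphi_{a_i}(\cdot|x^*)-\varphi_{b_i}(\cdot|x^*)$ has nonzero slope.

**Step 3: The problem.** The states are the $2m^2$ anchors and the points $v^i+\varepsilon jy^i$, for $1\le i\le K$ and $1\le j\le J$. For $\mathbf j\in\{1,\dots,J\}^K$, let $x^{\mathbf j}$ solve $q_2=-1$ and
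$$\varphi_{a_i}(v^i+\varepsilon j_iy^i|x)=\varphi_{b_i}(v^i+\varepsilon j_iy^i|x),\qquad i=1,\dots,K.\tag{5}$$
At $\varepsilon=0$ this system is nonsingular, with solution $x^*$. So for small $\varepsilon>0$ and every $\mathbf j$, the system is nonsingular and $x^{\mathbf j}$ has these properties:

- Its weights are positive.
- Action $a$ is the minimizer at the anchors of $a$.
- Actions $a_i$ and $b_i$ are the minimizers at the $i$th selected state.
- The slope of $\varphi_{a_i}-\varphi_{b_i}$ along $y^i$ is nonzero.

By the last property, the schemes $x^{\mathbf j}$ are distinct.

**Step 4: Each scheme gives an essential direction.** Fix $x=x^{\mathbf j}$ and $c=c_x$. Let $S_a$ be the set of states at which $a$ attains the minimum. The point $w^a$ is interior to the convex hull of its anchors. Hence some belief $\mu^a$ has support exactly $S_a$ and mean payoff vector $w^a$.

At $\mu^a$, action $a$ ties with every $b<a$ and strictly beats every $b>a$. Also, $c\cdot\mu\le q_a$ on $\Delta^*(a)$, with equality at $\mu^a$. Thus $h_a(c)=q_a$. For the same reasons, $F_a(c)$ contains $\mu^a+z$ for all small $z\in\mathbb R^{S_a}$ orthogonal to $\mathbf 1$ and to the $d_{b,a}$ with $b<a$.

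Let $c'$ be orthogonal to $L(c)$. On each $S_a$, it is then a linear combination of $\mathbf 1$ and these $d_{b,a}$. Subtract a constant so that $c'=0$ on $S_1$. Now there is a scheme $x'$ with $c'=\varphi_a(\cdot|x')$ on every $S_a$. This scheme satisfies (5), so it is a multiple of $x$. The sets $S_a$ cover $\Theta$, so $c'$ is a multiple of $c$. Hence $L(c)^\perp=\operatorname{span}\{\mathbf 1,c\}$.

Since $h_2(c)=-1<0=h_1(c)$, the direction is essential. These two values also show that equivalent directions in our family are equal. Finally, the values of $c$ at the anchors determine $x$. We have found $J^K$ inequivalent essential directions. ∎

### A.4 Lower bound in Theorem 2(a)

**Preliminaries.** In the constructions below, actions that are never optimal are deleted. Affine functions of the belief are identified with payoff vectors.

The first lemma is a form of the large-shadow construction of Amenta and Ziegler (1999). We need explicit constants, so we include a proof. It uses the reflection idea of Ben-Tal and Nemirovski (2001) and Kaibel and Pashkovich (2011).

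**Lemma 2.** *For $J\ge2$ and $k\ge1$, some polytope $Q\subset\mathbb R^{2k}$ is defined by at most $(J+4)k$ inequalities and has the following property. Its projection on the last two coordinates $(t,y)$ lies in $\{t\ge0,\ y\ge t^2\}$ and contains $(t,t^2)$ for $t=0,1,\dots,J^k$. In particular, the projection is a polygon with at least $J^k$ lower edges.*

*Proof.* For $k=1$, impose $0\le t\le J$, $y\le J^2$, and $y\ge(2j+1)t-j(j+1)$ for $j=0,\dots,J-1$.

Given the polytope for $k-1$, with last coordinates $(t',y')$, put $H=J^{k-1}$. Let $p_j=0$ for even $j$ and $p_j=H$ for odd $j$. Add variables $(t,y)$ with $0\le t\le JH$, $y\le(JH)^2$, and
$$(y-t^2)+(t-jH)^2\ge(y'-t'^2)+(t'-p_j)^2,\qquad j=0,\dots,J.$$
The quadratic terms cancel, so these constraints are linear.

The number $t$ lies between an even and an odd multiple of $H$ in $[0,JH]$, at distances $s$ and $H-s$. If $t'\ge s$, the constraint for the even multiple gives $y\ge t^2$. Otherwise the constraint for the odd multiple does. For integer $t$, the choice $(t',y')=(s,s^2)$, $y=t^2$ satisfies all constraints. ∎

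**Lemma 3.** *Suppose polytopes $P_i$ converge in Hausdorff distance to a full-dimensional polytope $P$ with $p$ facets. Then $P_i$ has at least $p$ facets for large $i$.*

*Proof.* For large $i$, $P_i$ is full-dimensional. If the claim fails, pass to a subsequence with $p'<p$ facets, whose unit normals and offsets converge. The $p'$ limit inequalities hold on $P$, strictly on its interior. Any point satisfying them strictly lies in $P_i$ for large $i$, and hence in $P$. Taking closures, $p'$ inequalities define $P$, a contradiction. ∎

Now put $D=n-1$, $k=\lfloor D/2\rfloor$, and $E=J^{\lfloor n/2\rfloor}$. Write the polytope of Lemma 2 as $Q=\{\xi:g_j(\xi)\le0\text{ for all }j\}$, with $g_j$ affine.

**Step 1: A block.** We construct $O(J)$ affine functions $v_b$ on $\mathbb R^D$, some of them *marked*, with two properties. The region where a marked function is maximal is a nonempty polytope. The sum $Z$ of these regions has a linear image that is a polygon with at least $E$ edges.

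If $D$ is even, take the $g_j$ and the zero function, and mark the latter. Then $Z=Q$.

If $D$ is odd, use coordinates $(\xi,s)\in\mathbb R^{2k}\times\mathbb R$, where $(t,y)$ are the last coordinates of $\xi$. Let
$$f_0=0,\qquad f_i=f_{i-1}+s-i(1+t)\quad(i=1,\dots,J+1).$$
Take the functions $g_j$ and $\eta f_0,\dots,\eta f_{J+1}$, and mark $\eta f_1,\dots,\eta f_J$. On the region of $\eta f_i$ we have $f_i\ge f_0=0$. So as $\eta\downarrow0$ this region decreases to
$$P_i=\{(\xi,s):\xi\in Q,\ i(1+t)\le s\le(i+1)(1+t)\}.$$
Nested closed convex sets with nonempty compact intersection are eventually bounded and converge to that intersection.

Apply the map $(\xi,s)\mapsto(t,y+\gamma s)$, with $\gamma>0$. The lower edges of the image of $P_i$ have slopes $\sigma+\gamma i$, where $\sigma$ ranges over the lower slopes in Lemma 2. Choose $\gamma$ so that all these numbers are distinct. Each is a slope of the image of $\sum_iP_i$, which therefore has at least $J^{k+1}=E$ edges. By Lemma 3, a small $\eta>0$ gives the block.

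**Step 2: Multiplying the counts.** After a linear change of coordinates in the plane, the polygon has at least $E/2$ lower edges. Write it as the image of $Z$ under linear functions $(\alpha,\beta)$, and let $\psi$ be its lower boundary function. Define
$$\Lambda_i z=\alpha(z)e_i+\beta(z)e_D,\qquad i=1,\dots,D-1.$$
The polytope $\sum_i\Lambda_iZ$ is full-dimensional, and its lower boundary is the graph of $\sum_i\psi(t_i)$. It thus has at least $(E/2)^{D-1}$ facets. By Lemma 3, we can replace each $\Lambda_i$ by a nearby invertible map and keep this bound.

**Step 3: One decision problem.** Identify the affine hull of $\Delta(\Theta)$ with $\mathbb R^D$. Choose distinct interior points $p_1,\dots,p_{D-1}$, and let $\rho_i$ be the affine function tangent to $\|\cdot\|^2$ at $p_i$. On a small closed ball $B_i$ around $p_i$, interior to the simplex, $\rho_i$ strictly exceeds all other $\rho_{i'}$.

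Choose $\delta>0$ so that $G_i(z)=p_i+\delta\Lambda_iz$ maps all marked regions into the interior of $B_i$. Give action $(i,b)$ the payoff
$$\rho_i+\varepsilon\,v_b\circ G_i^{-1}.$$
For small $\varepsilon>0$, only actions $(i,\cdot)$ are optimal on $B_i$. So for marked $b$, the set $\Delta^*(i,b)\cap B_i$ is the image under $G_i$ of the region of $v_b$. This image avoids the boundary of $B_i$, so by convexity it is all of $\Delta^*(i,b)$.

The sum of these marked sets is a translate of $\delta\sum_i\Lambda_iZ$. Each of its facet normals $c$ has $\dim L(c)=n-2$. Marked sets are interior to the simplex, so $h_a(c)<\max c$ for marked $a$. We obtain at least $(E/2)^{n-2}$ essential directions with $O(J)$ actions. Taking $J$ proportional to $m$ completes the proof. ∎

### A.5 Lower bound in Theorem 2(c)

The preceding construction repeats the whole block $n-2$ times, which uses too many actions when $n$ grows. In the next one, all copies share their constraints.

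**Lemma 4.** *Let $|\Theta_0|=n_0$ and $Q=\{w\in\Delta(\Theta_0):g_j\cdot w\le0,\ j=1,\dots,m_0\}$. Suppose an affine image of $Q$ is a polygon with $E$ edges. Then, for every $r\ge1$,*
$$T(n_0+r+1,\ m_0+r+2)\ge(E/4)^r.$$

*Proof.* Rotate, shrink, and translate the polygon so that it lies in $(0,1)^2$ and at least $E/4$ of its edges have strictly positive inner normals. Call these edges *good*. The polygon is the image of $Q$ under linear functions $(\alpha,\beta)$ on $\mathbb R^{\Theta_0}$. A good edge is defined by an inequality $\alpha+s\beta\ge\rho$, with $s>0$ and $0<\rho<1+s$.

Add states $\theta_0,\dots,\theta_r$. Write a belief as $(\xi,y_0,\dots,y_r)$ with $\xi\in\mathbb R_+^{\Theta_0}$, and let $Y=y_1+\dots+y_r$. For $i=1,\dots,r$, action $a_i$ has expected payoff $-2(Y-y_i)$. The other $m_0+2$ actions have expected payoffs
$$g_j\cdot\xi,\qquad\alpha(\xi)-y_0,\qquad\beta(\xi)-Y.$$
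Choose a good edge $(s_i,\rho_i)$ for each $i$, and put $\omega_i=(s_i+\rho_i)/(1+\rho_i)$. Define $c=0$ on $\Theta_0$, $c(\theta_0)=-1$, and $c(\theta_i)=-\omega_i$.

On $\Delta^*(a_i)$ we have $g_j\cdot\xi\le0$, so $\xi$ is a nonnegative multiple of a point of $Q$. Hence $\alpha(\xi)+s_i\beta(\xi)\ge\rho_i(1-y_0-Y)$. Comparing $a_i$ with the last two actions then gives
$$y_0+s_iY\ge\rho_i(1-y_0-Y)+2(1+s_i)(Y-y_i).$$
Because $s_i+\rho_i\le2(1+s_i)$, this implies $(1+\rho_i)y_0+(s_i+\rho_i)y_i\ge\rho_i$. Therefore, on $\Delta^*(a_i)$,
$$c\cdot\mu\le-y_0-\omega_iy_i\le-\frac{\rho_i}{1+\rho_i}.\tag{6}$$

Let $w\in Q$ map into the $i$th chosen edge. Take $\xi=w$, $y_0=\alpha(w)$, $y_i=\beta(w)$, and all other coordinates zero. Dividing by $1+\alpha(w)+\beta(w)$ gives a belief in $\Delta^*(a_i)$ that attains equality in (6).

The two endpoints of the edge give different pairs $(y_0,y_i)$ with the same value of $y_0+\omega_iy_i$. So they give different values of $y_i$. Thus $L(c)$ contains a vector whose only nonzero coordinate among $\theta_1,\dots,\theta_r$ is $\theta_i$.

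Moreover, $c$ is maximized over the simplex on $\Delta(\Theta_0)$. Some $\Delta^*(a)$ meets this face in a set of dimension $n_0-1$, and that set is $F_a(c)$. Hence $\dim L(c)\ge n_0-1+r$, which is the number of states minus two. Since $h_{a_i}(c)<0=\max c$, the direction is essential.

The values on $\Theta_0\cup\{\theta_0\}$ show that equivalent directions of this form are equal. Finally, $c$ determines $\omega_i$, and $h_{a_i}(c)$ determines $\rho_i$. So $c$ determines the chosen edges. ∎

We apply Lemma 4 in two ways. Let $Q$ be the polytope of Lemma 2, and let $p=(J+4)k$. Placing an affine copy of $Q$ in a simplex gives $n_0=2k+1$, $m_0\le p$, and $E\ge J^k$.

For the second way, work in the affine hull of $Q$, with the origin in its relative interior. Write $Q=\{z:v_j\cdot z\le1\text{ for all }j\}$, with at most $p$ inequalities, and let $R=\Pi Q$ be its planar projection. The polar polygon has as many edges as $R$, and equals
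$$R^\circ=\{y:\Pi^Ty\in\operatorname{conv}\{v_j\}\}.$$
Since $\Pi^T$ is injective, $R^\circ$ is a linear image of the set of probability vectors $w$ with $\sum_jw_jv_j\in\operatorname{range}\Pi^T$. This condition consists of at most $2k$ linear equations. So we may also take $n_0\le p$, $m_0\le4k$, and $E\ge J^k$.

Suppose $\kappa\ge27$. Put $r=k=\lfloor\kappa/9\rfloor$ and $J=\lfloor2\ell/\kappa\rfloor$. Then $5k+2\le\kappa$ and $p+k+2\le(J+7)k\le\ell$. The first representation fits if $n\le m$, and the second fits if $n\ge m$. In either case, since $J\ge2$ and $k\ge3$,
$$T(n,m)\ge(J^k/4)^k\ge J^{k^2/3}.$$
As $k\ge\kappa/18$ and $J\ge(2\ell/\kappa)^{1/2}$, this is the required bound.

Suppose $\kappa<27$. By parts (a) and (b), $T(n,m)\ge\min\{T(3,\ell),T(\ell,2)\}$ is at least a constant times $\ell$. Also $T(n,m)\ge2$, since the problem of matching a binary state has two essential directions. So $\log T(n,m)$ is at least a constant times $\log(2\ell)$, which suffices. ∎

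### A.6 Proof of Proposition 1

At any belief $\mu$, the numbers $\delta_j\cdot\mu$ strictly decrease in $j$. So at most two actions are optimal, and they are adjacent. There are therefore at most $\binom n2+(m-1)\binom n3\le mn^3$ swaps. Theorem 1(iii) gives the upper bound.

For the lower bound, let $J=\lfloor(m-1)/(n-2)\rfloor$. Assign distinct indices $j(i,l)\in\{1,\dots,m-1\}$ to the pairs with $2\le i\le n-1$ and $1\le l\le J$. Starting from (4), lower $\delta_{j(i,l)}(\theta_i)$ by $l\varepsilon$. For small $\varepsilon>0$ the problem remains monotone and concave. Given $l_2,\dots,l_{n-1}\in\{1,\dots,J\}$, define
$$c(\theta_1)=\theta_1,\qquad c(\theta_n)=\theta_n,\qquad c(\theta_i)=\theta_i-l_i\varepsilon\quad(2\le i\le n-1).$$

Fix $i$ and let $j=j(i,l_i)$. Then $c\le\tau_j\mathbf 1+\delta_j$, with equality at $\theta_1,\theta_i,\theta_n$. The set $\Delta^*(a_j)$ lies in $\{\delta_j\cdot\mu\le0\}$ and contains every belief with $\delta_j\cdot\mu=0$. Hence $h_{a_j}(c)=\tau_j<\max c$, and $F_{a_j}(c)$ contains all beliefs on these three states with $\delta_j\cdot\mu=0$.

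Since $\delta_j(\theta_1)<0<\delta_j(\theta_n)$, these beliefs form a segment along which $\mu(\theta_i)$ varies. The $n-2$ segments have independent directions, so $c$ is essential. The $J^{n-2}$ directions are distinct and agree at $\theta_1$ and $\theta_n$, so they are inequivalent. ∎

### A.7 Proof of Proposition 2

The auxiliary agent's best-response regions are intersections of the players' regions. An edge direction is therefore determined by $\mathbf 1\cdot z=0$ and $n-2$ further equations, chosen from at most $n+N\binom m2$. This gives $O(N^{n-2})$ swaps, and Theorem 1(iii) gives the upper bound.

For the lower bound, identify the affine hull of the simplex with $\mathbb R^D$, where $D=n-1$ and the uniform belief is the origin. Let $J=\lfloor N/(D-1)\rfloor$. View $z\in\mathbb R^D$ as the coefficients of a polynomial of degree at most $D-1$, highest power first, and let $g_l(z)$ be its value at $2^l$.

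For $I\subseteq\{1,\dots,J\}$ with $|I|=D-1$, the common kernel of $(g_l)_{l\in I}$ is spanned by the polynomial $\prod_{l\in I}(X-2^l)$. Its coefficient vector is $p_I=(1,-\sigma_I,\dots)$, where the sums $\sigma_I=\sum_{l\in I}2^l$ are distinct.

For $i=1,\dots,D-1$, choose an invertible map $\Lambda_i$ close to $z\mapsto z_1e_D-z_2e_i$. For $l=1,\dots,J$, player $(i,l)$ has two actions, with expected payoff difference $g_{i,l}=g_l\circ\Lambda_i^{-1}$. Any remaining players have constant payoffs.

Given $(I_1,\dots,I_{D-1})$, the vectors $z^i=\Lambda_ip_{I_i}$ are close to $e_D+\sigma_{I_i}e_i$. They are thus independent, and a unique $c$ with $c_D=1$ is orthogonal to all of them. This $c$ is close to $(-\sigma_{I_1},\dots,-\sigma_{I_{D-1}},1)$. There are finitely many tuples, so for sufficiently close approximations the resulting directions are inequivalent.

It remains to show that each $c$ is essential. Fix $i$. Since $c\cdot z^i=0$, we can write $c=\sum_{l\in I_i}\gamma_lg_{i,l}$. Choose $\delta>0$ so that $\delta z^i$ is a belief. For $l\in I_i$, give player $(i,l)$ an action on whose best-response region $\gamma_lg_{i,l}\le0$. Give every other player a best response to $\delta z^i$.

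The resulting profile $a$ is optimal at both $0$ and $\delta z^i$, and $c$ is nonpositive on $\Delta^*(a)$. Hence $z^i\in L(c)$. Also $h_a(c)=0$, which is below the maximum of $c$ on the simplex because the origin is interior. So $c$ is essential. The number of such directions is $\binom J{n-2}^{n-2}$, which is of order $N^{(n-2)^2}$. ∎
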